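# Rigid Infine Functions, Enclosed Level Sets and Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every smooth infine function is an affine function in suitable coordinates, and which objectives form an invex-infine pair with it. For each $n\ge3$ we construct a nonconstant polynomial on $\mathbb R^n$, infine at every point, which is not an affine function of any continuous open map into $\mathbb R^m$, $m\ge2$. For $n\ge 3$ we also show that any nonconstant smooth everywhere infine function can be changed outside a given compact set into a smooth infine function $h$ for which a pair $(g;h)$ is invex-infine at every point exactly when $g$ is a convex function of $h$.

## 1. Introduction

Invex functions were introduced by Hanson [10]. Craven [7] gave them their name because invexity is a part of convexity that survives a change of coordinates. To treat equality constraints, Sach, Lee and Kim [15] defined infine functions and invex-infine pairs. Their term has a similar origin [15, Remark 3.2]: if $\ell:\mathbb R^m\to\mathbb R$ is affine and $\Theta:\mathbb R^n\to\mathbb R^m$ is a $C^1$ map with surjective derivative, then

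$$h=\ell\circ\Theta \tag{1.1}$$

is infine. They also showed that a nonconstant smooth function is infine at every point of $\mathbb R^n$ exactly when it has no critical point [15, Corollary 3.2].

Does every such function arise from (1.1) with $m\ge2$? The case $m=1$ is trivial. Requiring $\Theta$ to be a diffeomorphism would be too much, since $x+x^2y$ has a disconnected level set. The question matters because a representation (1.1) supplies objectives: $(\varphi\circ\Theta;h)$ is invex-infine for every convex $\varphi$ on $\mathbb R^m$. Without one, the only evident partners of $h$ are the convex functions of $h$ itself.

In the plane the answer is yes. Weiner [16] proved that a smooth function without critical points on $\mathbb R^2$ is a component of a local diffeomorphism; see also De Leo [8]. For a planar polynomial the second component cannot always be chosen polynomial [3, 9], but a smooth one exists. For *two* functions on $\mathbb R^3$ a compact component of a fibre can obstruct such a completion [6, 11]. For one function this obstruction never occurs, and each level set separately admits a local diffeomorphism into $\mathbb R^{n-1}$ [11, Corollary 2.2.6]. We know of no earlier answer for one function of $n\ge3$ variables.

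This paper has three goals.

1. To construct, for each $n\ge3$, a polynomial without critical points that has no representation (1.1) with $m\ge2$, even with $\Theta$ merely continuous and open (Theorem 3.1).
2. To prove that for $n\ge3$ the *rigid* functions are dense among smooth functions without critical points, in the compact-open $C^\infty$ topology (Theorem 4.1). Here $h$ is called rigid if $(g;h)$ is invex-infine at every point only when $g$ is a convex function of $h$.
3. To show that the obstruction is global: it disappears on bounded sets, and also when one idle variable is added (Proposition 4.1).

Two earlier ideas enter the proofs. Bertelson [1, 2] identified the role of local maxima along leaves in existence problems on foliations. In [1, Section 2.4] she obstructed leafwise symplectic forms, on a non-Euclidean manifold, by comparing compact pieces of leaves on the two sides of one level. Gwoździewicz [9] used compact arcs of level curves to bound a Jacobian mate on an unbounded region. We build two such regions in $\mathbb R^n$, one for each side of a level, which together cover a whole component of that level.

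Section 2 recalls the definitions and tools. Section 3 introduces enclosed level sets and constructs the polynomial. Section 4 treats rigidity, its consequence for vector optimization, and the positive results.

## 2. Preliminaries

Smooth means $C^\infty$, and $\partial g$ is the Clarke subdifferential [5] of a function $g$. The geometric constraint set of [15] is always $\mathbb R^n$.

Let $g=(g_j)$ and $h=(h_k)$ have locally Lipschitz components. Following [15], the pair $(g;h)$ is *invex-infine at* $x_0$ if for all $x\in\mathbb R^n$, $\xi_j\in\partial g_j(x_0)$ and $\zeta_k\in\partial h_k(x_0)$ there is one $\eta\in\mathbb R^n$ with

$$g_j(x)-g_j(x_0)\ge\langle\xi_j,\eta\rangle,\qquad h_k(x)-h_k(x_0)=\langle\zeta_k,\eta\rangle\quad\text{for all }j,k. \tag{2.1}$$

If $g$ is absent, the map $h$ is *infine at* $x_0$. "Everywhere" means at each $x_0\in\mathbb R^n$.

By a *submersion* we mean a smooth function $h:\mathbb R^n\to\mathbb R$ without critical points, that is, a nonconstant smooth everywhere infine function. Its range is an open interval. We write $L_t=L_t(h)=h^{-1}(t)$. By the implicit function theorem,

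$$\text{if } t_k\to t,\ \text{every point of } L_t \text{ is a limit of points } x_k\in L_{t_k}. \tag{2.2}$$

For $n\ge2$ no component of $L_t$ is compact, since it would bound a region containing an extremum of $h$.

LEMMA 2.1. *Let $h$ be a submersion, $g$ a locally Lipschitz function, and $x_0$ a local maximizer of $g$ on $L_{h(x_0)}$. If $(g;h)$ is invex-infine at $x_0$, there is $\mu\in\mathbb R$ such that*

$$g(x)-g(x_0)\ge\mu\,(h(x)-h(x_0))\qquad(x\in\mathbb R^n). \tag{2.3}$$

*In particular, $x_0$ is a global minimizer of $g$ on $L_{h(x_0)}$. If the map $(g,h)$ is infine at $x_0$, then (2.3) holds with equality.*

*Proof.* Apply the multiplier rule [5, Theorem 6.1.1] to $-g$. Since $\nabla h(x_0)\ne0$ and $\partial(-g)=-\partial g$, it gives $\mu\nabla h(x_0)\in\partial g(x_0)$ for some $\mu$. Use this subgradient in (2.1). □

The next lemma is the usual device for pushing critical points to infinity (compare the proof of [11, Theorem 2.2.4]).

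LEMMA 2.2. *In $\mathbb R^{n-1}\times\mathbb R$ let $\Gamma=\{0\}\times[0,\infty)$ and $T=\{(w,s):|w|\le\varepsilon,\ s\ge-\varepsilon\}$, where $\varepsilon>0$. There is a diffeomorphism of $\mathbb R^n$ onto $\mathbb R^n\setminus\Gamma$ which is the identity outside $T$.*

*Proof.* Take a smooth $\beta\ge0$ supported in the open $\varepsilon$-ball, with $\beta(0)>0$. The map

$$(w,s)\mapsto\Big(w,\ s+\int_{-\infty}^s\frac{\beta(w,\sigma)}{|w|^2+\sigma^2}\,d\sigma\Big)$$

is a local diffeomorphism on $\mathbb R^n\setminus\Gamma$ and is the identity outside $T$. It maps each vertical line with $w\neq0$ bijectively onto itself. Since the integral diverges at the origin, it maps $\{0\}\times(-\infty,0)$ bijectively onto $\{0\}\times\mathbb R$. Take its inverse. □

We call a manifold $N$ without boundary *tame* if it carries a proper smooth function $r:N\to[0,\infty)$ with compact critical set. The interior of a compact manifold with boundary is tame. Tameness is preserved when finitely many points are deleted. If two closed hypersurfaces of $\mathbb R^n$ coincide outside a compact set and one is tame, so is the other.

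After multiplication by a small constant, all critical values of $r$ are less than $1$. We then call $r$ a *gauge*. Its normalized gradient flow identifies $\{r>1\}$ with $\Sigma\times(1,\infty)$, where $\Sigma=r^{-1}(1)$ is compact and $r$ is the second coordinate.

We use Sard's theorem, the density of Morse functions and parametric transversality [12], and two further facts.

- In a connected manifold of dimension at least $2$, a compactly supported diffeomorphism carries any finite set onto any other of the same size [13].
- A real algebraic set has finitely many connected components [17].

## 3. Enclosed Level Sets and Infine Polynomials

DEFINITION 3.1. Let $h$ be a submersion. A nonempty set $Z\subset L_t$ is *enclosed* if there are closed sets $A_1,A_2\subset\mathbb R^n$, a compact set $C$, and sequences $t^1_k\to t$, $t^2_k\to t$ such that

(E1) $Z=L_t\cap(A_1\cup A_2)\subset\operatorname{int}A_1\cup\operatorname{int}A_2$;

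(E2) for $i=1,2$ and all $k$, the set $L_{t^i_k}\cap A_i$ is compact and $L_{t^i_k}\cap\operatorname{bd}A_i\subset C$.

This property depends only on the level sets over the compact countable set $\{t\}\cup\{t_k^i\}$. An enclosed set is open and closed in $L_t$, so it is never compact when $n\ge2$. Nevertheless it satisfies a substitute for the Weierstrass theorem.

PROPOSITION 3.1. *Let $Z\subset L_t$ be enclosed and let $g:\mathbb R^n\to\mathbb R$ be continuous. At least one of the following holds:*

*(a) $g$ attains its maximum on $Z$, and hence has a local maximizer on $L_t$;*

*(b) for some $\tau$ arbitrarily close to $t$, $g$ has a local maximizer on $L_\tau$ which is not a global minimizer on $L_\tau$.*

*Proof.* Intersect $C$ with $A_1\cup A_2$ and add a point of $Z$. Then $C\cap L_t$ is a nonempty compact subset of $Z$. Let $x_0$ maximize $g$ on it. If (a) fails, there are $x_1\in Z$ and $m\in\mathbb R$ with $g(x_0)<m<g(x_1)$.

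Choose $i$ with $x_1\in\operatorname{int}A_i$, and put $\tau=t_k^i$ with $k$ large. By (2.2), $g>m$ somewhere on $L_\tau\cap A_i$, and $g<m$ somewhere on $L_\tau$. Also $g<m$ on $L_\tau\cap C$, since otherwise a limit point as $k\to\infty$ would contradict the choice of $x_0$.

The maximum of $g$ on the compact set $L_\tau\cap A_i$ therefore exceeds $m$ and is attained outside $C$. By (E2) it is attained in $\operatorname{int}A_i$. This proves (b). □

COROLLARY 3.1. *Let $Z\subset L_t$ be enclosed and let $J$ be an open interval containing $t$. If $(g;h)$ is invex-infine at each point of $h^{-1}(J)$, then $g$ is constant on $Z$.*

*Proof.* Lemma 2.1 excludes (b). In case (a) it shows that the maximum of $g$ on $Z$ is its minimum on $L_t$. □

Enclosed sets can be recognized from four signs.

LEMMA 3.1. *Let $h$ be a submersion and $N$ a nonempty manifold with gauge $r$. Let $\iota$ be a diffeomorphism of a neighbourhood of $N\times[-4,4]$ in $N\times\mathbb R$ onto an open subset of $\mathbb R^n$, such that $A=\iota(N\times[-4,4])$ is closed. Suppose that $F=h\circ\iota-t$ tends to $0$ at infinity on $N\times[-4,4]$ and that, for some $R$,*

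$$F(y,-4)<0<F(y,4)\ \ (y\in N),\qquad F(y,2)<0<F(y,\tfrac12)\ \ (r(y)\ge R). \tag{3.1}$$

*Then $L_t\cap A$ is enclosed.*

*Proof.* Put $A_1=\iota(N\times[-4,2])$, $A_2=\iota(N\times[\frac12,4])$ and $C=\iota(\{r\le R\}\times[-4,4])$. The first part of (3.1) shows that $L_t\cap A$ is nonempty and satisfies (E1). For $\tau\ne t$ the set $L_\tau\cap A$ is compact. Outside $C$ we have $h<t$ on $\operatorname{bd}A_1$ and $h>t$ on $\operatorname{bd}A_2$. Hence (E2) holds with $t_k^1=t+1/k$ and $t_k^2=t-1/k$. □

The difficulty is to obtain these signs without critical points. This is where the dimension matters.

PROPOSITION 3.2. *Let $N$ be a noncompact manifold of dimension at least $2$ with gauge $r$. Choose a point $\sigma_i$ in each component $\Sigma_i$ of $\Sigma$, and let $\Gamma\subset N\times\mathbb R$ be the union of the rays*

$$\Gamma_i^\pm=\{\sigma_i\}\times[5,\infty)\times\{\pm6\}.$$

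*Let $\delta:[0,\infty)\to(0,\infty)$ be smooth with $\delta'<0$. There are $R>1$ and a smooth function $F(y,u)$ on $N\times\mathbb R$ such that:*

*(i) $F=\delta(r)u$ if $r\le1$ or $|u|\ge7$;*

*(ii) $F=\delta(r)P(u)$ if $r\ge R$, where $P$ is smooth, has only simple zeros, and $P(2)<0<P(\frac12)$;*

*(iii) $uF>0$ if $|u|\ge4$;*

*(iv) $F$ has finitely many critical points, all on $\Gamma$.*

*Proof. Step 1: the zero set.* Let $a(r)$ be smooth, with $a=-1$ for $r\le2$, $a=1$ for $r\ge3$, and $a'>0$ on $(2,3)$. Choose a closed coordinate ball $D_i\subset\Sigma_i\times(3,4)$ for each $i$. Let $b:N\to[0,1]$ be smooth and vanish outside these balls. On $D_i$ let it decrease radially from $1$ at the centre to $0$, with nonzero derivative where $0<b<1$. Put

$$q(y,u)=u\big((u-2)^2-a(r(y))\big)-b(y).$$

If $r\le2$, or $u<0$, or $u\ge4$, then $q$ has the sign of $u$. For $r\ge3$ we have $q=p(u)-b(y)$, where $p(u)=u(u-1)(u-3)$. The local maximum of $p$ lies in $(0,1)$, and its local minimum is negative.

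Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$, such that $\chi_1(r)=0$ for $r\le\frac32$, $\chi_1(r)=1$ for $r\ge2$, $\chi_2(u)=1$ for $|u|\le4$, and $\chi_2(u)=0$ for $|u|\ge5$. Set

$$\tilde q=\chi_1\chi_2\,q+(1-\chi_1\chi_2)\,u,\qquad F_0=\delta(r)\,\tilde q .$$

Then $\tilde q$ and $q$ have the same sign everywhere.

We check that $0$ is a regular value of $\tilde q$. For $r\le2$ the zeros have $u=0$, and $\partial\tilde q/\partial u>0$ there. Near each zero with $r>2$ we have $\tilde q=q$. For $2<r\le3$ the only multiple zero in $u$ occurs at $a=0$, $u=2$, where $\partial q/\partial r=-2a'\ne0$. For $r>3$ a critical zero would give a common critical value of $p$ and $b$, and the only critical values of $b$ are $0$ and $1$.

For $r\ge4$ we have $\tilde q=P(u)$ with $P=\chi_2p+(1-\chi_2)u$. This function has only the simple zeros $0,1,3$, and $P(2)<0<P(\frac12)$. The derivatives $\delta'P$ and $\delta P'$ of $F_0$ cannot vanish together. Nor has $F_0$ a critical point with $r<\frac32$ or $|u|>5$. Its critical set is therefore a compact subset of

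$$W=\{r>1,\ |u|<7,\ q\ne0\}.$$

*Step 2: the components of $W$.* Let $U_i^\pm$ be the part of $W$ over $\Sigma_i\times(1,\infty)$ on which $\pm q>0$. It contains $\Gamma_i^\pm$, and we claim that it is connected. Since $\dim N\ge2$, the set

$$X_i=(\Sigma_i\times[3,\infty))\setminus\operatorname{int}D_i$$

is path connected. Over $X_i$ the function $q$ depends only on $u$.

Let $(y,u)\in U_i^+$, so that $u>0$. Keeping $u$ fixed, move $y$ radially out of $D_i$, then through $X_i$ to $r=3$, and then decrease $r$ to $2$, omitting unnecessary steps. Along this path $q$ does not decrease. It ends in the connected subset $\Sigma_i\times(1,2]\times(0,7)$ of $U_i^+$.

Let $(y,u)\in U_i^-$ with $u\ge0$. Keeping $u$ fixed, increase $r$ to $3$, move through $X_i$ to $D_i$, and go radially to the centre, again omitting unnecessary steps. Along this path $q$ does not increase. Over the centre $q=p-1$, which is negative exactly on a half-line because the local maximum of $p$ is less than $1$. We can thus decrease $u$ within $U_i^-$ until we reach its connected subset $\Sigma_i\times(1,\infty)\times(-7,0)$. The claim follows.

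*Step 3: moving the critical points.* A small Morse perturbation of $F_0$, compactly supported in $W$, gives a function $F_1$ of the same sign with finitely many critical points, all in $W$. By Step 2 there is a diffeomorphism $\theta$, compactly supported in $W$ and preserving each $U_i^\pm$, whose inverse carries these points into $\Gamma$. The function $F=F_1\circ\theta$ has the sign of $q$ and equals $F_0$ outside a compact subset of $W$. It satisfies (i)–(iv) for large $R$. □

To remain within polynomials we need an algebraic replacement for Lemma 2.2. Its last step is a substitution of the kind that produces Broughton's polynomial $x+x^2y$ [4].

LEMMA 3.2. *Let $n\ge3$, let $A\subset\mathbb R^n$ be closed with $x_n$ bounded on $A$, and let $w$ be a polynomial with finitely many critical points. Suppose that for each critical point $c$ one of the half-lines $c\pm[0,\infty)e_n$ misses $A$. Then there is a polynomial map $\Psi:\mathbb R^n\to\mathbb R^n$ such that $w\circ\Psi$ is a submersion, and $\Psi$ maps an open neighbourhood of $\Psi^{-1}(A)$ diffeomorphically onto an open neighbourhood of $A$.*

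*Proof.* For each $c$, the set $A$ misses a ball about $c$ and a circular cone about the chosen half-line. We may therefore tilt the common direction of the half-lines slightly, so that it is parallel to no difference of two critical points. After a linear change of coordinates this direction is again $e_n$, and the critical points have distinct second coordinates.

For large $M$ each parabola

$$s\mapsto c+se_1\pm Ms^2e_n,$$

with the sign belonging to $c$, lies in the union of the ball and the cone, and so misses $A$. Indeed, it lies in the cone once $M|s|$ exceeds a fixed constant, and its remaining points are within $O(1/M)$ of $c$.

Let $l_c$ be the Lagrange interpolation polynomials for the numbers $c_2$. The polynomial automorphism

$$\alpha(x)=x+M\sum_c\pm(x_1-c_1)^2\,l_c(x_2)\,e_n$$

fixes each $c$ and maps the line $c+\mathbb Re_1$ onto its parabola. Thus $v=w\circ\alpha$ has the same critical points as $w$, and $\alpha^{-1}(A)$ misses the union $\Lambda$ of these lines.

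Write $x=(x_1,x')$ and put

$$\Phi(x)=\Big(\kappa+\lambda x_2+x_1\prod_c|x'-c'|^2,\ \ x'\Big).$$

This map sends $\Lambda$ into $\Lambda$ and is a diffeomorphism of $\mathbb R^n\setminus\Lambda$ onto itself. So $v\circ\Phi$ has no critical point off $\Lambda$. On the line $x'=c'$, its gradient with respect to $x'$ is the constant vector

$$\nabla_{x'}v(z)+\lambda\,\frac{\partial v}{\partial x_1}(z)\,e_2,\qquad z=(\kappa+\lambda c_2,\,c'). \tag{3.2}$$

If $\kappa+\lambda c_2=c_1+1$, then $z$ is a fixed noncritical point of $v$, and (3.2) vanishes for at most one $\lambda$. Hence (3.2) is a nonzero polynomial map of $(\kappa,\lambda)$. Choose $(\kappa,\lambda)$ at which it is nonzero for every $c$, and take $\Psi=\alpha\circ\Phi$. □

THEOREM 3.1. *For every $n\ge3$ there is a polynomial $h$ on $\mathbb R^n$ without critical points whose zero level contains an enclosed set. It has the following properties.*

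*(a) For every continuous $g:\mathbb R^n\to\mathbb R$ and every $\varepsilon>0$, $g$ has a local maximizer on some $L_t$ with $|t|<\varepsilon$. In particular, the gradient of every $C^1$ function is somewhere a multiple of $\nabla h$.*

*(b) There is no representation $h=\ell\circ\Theta$ with $m\ge2$, $\ell:\mathbb R^m\to\mathbb R$ affine, and $\Theta:\mathbb R^n\to\mathbb R^m$ continuous and open.*

*(c) For a locally Lipschitz function $k$, the map $(k,h)$ is everywhere infine if and only if $k=\mu h+\nu$ for constants $\mu,\nu$.*

*Proof.* Apply Proposition 3.2 with $N=\mathbb R^{n-1}$, $r=|y|^2$ and $\delta=1/\rho$, where $\rho=1+r$. The map $s(y)=(2y/\rho,\,1-2/\rho)$ identifies $N$ with the unit sphere $\mathbb S\subset\mathbb R^n$ minus a pole. By (ii), $Q=\rho F$ extends smoothly to $\mathbb S\times\mathbb R$.

Choose a smooth $T_0$ on $\mathbb S\times[-5,4]$ with $(u+5)T_0=Q$ for $|u|\le4$ and $T_0=1$ for $u=-5$. Approximate it in the $C^1$ norm by a polynomial $T(s,u)$, and put

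$$\tilde Q=(u+5)T,\qquad G(y,u)=\tilde Q(s(y),u)/\rho .$$

Then $G$ tends to $0$ at infinity on $N\times[-4,4]$. If the approximation is close enough, $G$ satisfies (3.1), because the corresponding strict inequalities for $Q$ hold on compact subsets of $\mathbb S\times[-4,4]$. Also $\partial G/\partial u\ne0$ for $u=-5$.

For a close approximation $G$ has no critical point with $|u|\le4$. On $\{r\le R\}$ this follows from (iv) and compactness. For $r\ge R$ use the Euler field $E=\sum y_j\,\partial/\partial y_j$, which extends smoothly to $\mathbb S$. We have

$$\rho\,\frac{\partial G}{\partial u}=\frac{\partial\tilde Q}{\partial u},\qquad \rho\,EG=E\tilde Q-\frac{2r}{\rho}\,\tilde Q,\qquad 1\le\frac{2r}\rho\le2 .$$

Here $\tilde Q$, $\partial\tilde Q/\partial u$ and $E\tilde Q$ are uniformly close to $P$, $P'$ and $0$. Since $|P|+|P'|$ has a positive minimum on $[-4,4]$, the two derivatives of $G$ cannot vanish together.

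Now add to $T$ a small affine function of $(s,u)$. At a point with $u\ne-5$, such perturbations change $\nabla G$ in every direction, because $(y,u)\mapsto(s(y),u)$ is an immersion. By parametric transversality we can make all critical points of $G$ nondegenerate while keeping the properties above.

Take an integer $d>\deg T$. The substitution $u=\rho^dz-5$ is a diffeomorphism of $\mathbb R^n$, and it turns $G$ into the polynomial

$$w(y,z)=\rho^{d-1}\,z\;T\big(s(y),\rho^dz-5\big).$$

The critical set of $w$ is discrete and algebraic, hence finite. It misses the set $A=\{1\le\rho^dz\le9\}$, which corresponds to $|u|\le4$. This set is closed, lies in $\{0<z\le9\}$, and meets every vertical line in a segment. Lemma 3.2 therefore gives a polynomial submersion $h=w\circ\Psi$. Near the closed set $\Psi^{-1}(A)$, the function $h$ is $G$ in other coordinates. By Lemma 3.1, $L_0\cap\Psi^{-1}(A)$ is enclosed.

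Statement (a) follows from Proposition 3.1 and the Lagrange multiplier rule.

For (b), suppose that a representation exists. Take $v\ne0$ in the kernel of the linear part of $\ell$, and let $g=\langle\Theta,v\rangle$. Since $\Theta$ is open, every neighbourhood of a point $x$ contains points mapped to $\Theta(x)+\sigma v$ with $\sigma>0$. They lie on the level set of $x$ and have larger values of $g$. This contradicts (a).

In (c), necessity follows from (a) and the equality case of Lemma 2.1. Sufficiency follows from the infineness of $h$. □

REMARK 3.1. By Weiner's theorem [16], the bound $n\ge3$ is sharp. The proof gives no explicit bound on the degree of $h$.

## 4. A rigidity theorem and application to a vector optimization problem

One enclosed set leaves only trivial equality constraints jointly infine with $h$. To obtain the same conclusion for objectives and inequality constraints, we enclose a dense family of entire levels.

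Let $\mathcal T$ be the class of submersions $h$ for which $L_t(h)$ is tame for almost every $t$.

LEMMA 4.1. *Let $n\ge3$ and $h\in\mathcal T$. Let $K$ be compact and let $J\subset h(\mathbb R^n)$ be a nonempty open interval. There are $H\in\mathcal T$ and $t\in J$ such that $H=h$ on $K$, $L_\tau(H)=L_\tau(h)$ for all $\tau\notin J$, and the whole level $L_t(H)$ is enclosed.*

*Proof.* Choose $t\in J$ with $N=L_t(h)$ tame. Take a gauge $r$ with $r\le1$ at all points of $N$ within distance $1$ of $K$. Let $\phi_s$ be the local flow of $\nabla h/|\nabla h|^2$.

Since $r$ is proper, there is a smooth positive $\delta$, with $\delta'<0$ and $\delta\to0$, such that $\phi_s(y)$ is defined and within distance $1$ of $y$ whenever $y\in N$ and $|s|\le8\delta(r(y))$. Then

$$\iota(y,u)=\phi_{\delta(r(y))u}(y)$$

is a diffeomorphism of $N\times(-8,8)$ onto an open set. It is proper on $N\times[-7,7]$, and $h\circ\iota=t+\delta(r)u$.

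Let $F$ be given by Proposition 3.2. Multiplying $\delta$ and $F$ by the same small constant, we may assume that $t+\delta(r)u$ and $t+F$ take values in $J$ on $N\times[-7,7]$. Define $H_1=t+F\circ\iota^{-1}$ on the image of $\iota$, and $H_1=h$ elsewhere. By (i) and properness, $H_1$ is smooth. Its finitely many critical points lie on $\iota(\Gamma)$.

Apply Lemma 2.2 in disjoint closed tubes about these rays, contained in $\iota(\{r>4,\ 5<|u|<7\})$. We obtain a diffeomorphism $\psi:\mathbb R^n\to\mathbb R^n\setminus\iota(\Gamma)$ which is the identity outside the tubes. Thus $H=H_1\circ\psi$ is a submersion.

Outside $O=\iota(\{r>1,\ |u|<7\})$ we have $H=h$. The set $O$ misses $K$, and both functions map it into $J$. Hence $H=h$ on $K$, and $L_\tau(H)=L_\tau(h)$ for $\tau\notin J$.

By (iii), $L_t(H)\subset\iota(N\times[-4,4])$. On $N\times[-4,4]$ we have $H\circ\iota=t+F$. So $L_t(H)$ is enclosed by Lemma 3.1.

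It remains to show that $H\in\mathcal T$. Let $\tau\ne t$. Both $h$ and $H_1$ tend to $t$ at infinity on $\iota(N\times[-7,7])$. Therefore $L_\tau(H_1)$ and $L_\tau(h)$ coincide outside a compact set, and $L_\tau(H_1)\cap\iota(\Gamma)$ is compact. For almost every $\tau$, the level $L_\tau(h)$ is tame and $\tau$ is a regular value both of $H_1$ and of its restriction to the rays. Then $L_\tau(H_1)$ is tame and meets the rays in a finite set. Since $\psi$ maps $L_\tau(H)$ diffeomorphically onto $L_\tau(H_1)\setminus\iota(\Gamma)$, the level $L_\tau(H)$ is tame. □

THEOREM 4.1. *Let $n\ge3$, let $h_0$ be a submersion on $\mathbb R^n$, and let $K$ be compact. There is a submersion $h$, equal to $h_0$ on $K$, with the following properties.*

*(a) For every continuous $g:\mathbb R^n\to\mathbb R$, the set of $t$ such that $g$ has a local maximizer on $L_t$ is dense in $h(\mathbb R^n)$.*

*(b) Let $g$ be locally Lipschitz and let $J\subset h(\mathbb R^n)$ be an open interval. If $(g;h)$ is invex-infine at each point of $h^{-1}(J)$, then $g=\varphi\circ h$ on $h^{-1}(J)$ for a convex $\varphi:J\to\mathbb R$.*

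*(c) For locally Lipschitz $g$, the pair $(g;h)$ is everywhere invex-infine if and only if $g=\varphi\circ h$ for a convex $\varphi:h(\mathbb R^n)\to\mathbb R$.*

*Proof.* Take an open ball $B\supset K$ and a diffeomorphism $\theta:\mathbb R^n\to B$ equal to the identity on $K$. Put $h_1=h_0\circ\theta$. By Sard's theorem almost every level of $h_0$ is transverse to the boundary of $B$, so $h_1\in\mathcal T$. Let $I=h_1(\mathbb R^n)$, and let $J_1,J_2,\dots$ enumerate the nonempty open subintervals of $I$ with rational endpoints.

We construct functions $h_j\in\mathcal T$ with range $I$, and compact countable sets $E_j$, starting from $E_1=\emptyset$. Given $h_j$ and $E_j$, choose a nonempty open interval whose closure lies in $J_j\setminus E_j$. Apply Lemma 4.1 to this interval and to $K_j=K\cup\{|x|\le j\}$. We get $h_{j+1}$, again with range $I$, and an enclosed level $L_{t_j}(h_{j+1})$ with $t_j\in J_j$. Form $E_{j+1}$ by adding to $E_j$ the value $t_j$ and the two sequences of Definition 3.1.

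The functions $h_j$ stabilize on every compact set. Their limit $h$ is a submersion with values in $I$, and $h=h_0$ on $K$. A level set over a point of $E_{j+1}$ is unchanged by all later steps, so it is the same for $h$ as for $h_{j+1}$. Hence every $L_{t_j}(h)$ is enclosed. The numbers $t_j$ are dense in $I$, and (a) follows from Proposition 3.1.

Under the hypothesis of (b), Corollary 3.1 shows that $g$ is constant on $L_{t_j}$ whenever $t_j\in J$. By density, (2.2) and continuity, $g$ is constant on $L_t$ for every $t\in J$. Thus $g=\varphi\circ h$ on $h^{-1}(J)$. Every point of this set is now a local maximizer of $g$ on its level. By (2.3), $\varphi$ has an affine minorant touching it at each point of $J$, so it is convex.

Necessity in (c) is a case of (b). Conversely, let $g=\varphi\circ h$ with $\varphi$ convex. By the chain rule [5, Theorem 2.3.10], each element of $\partial g(x_0)$ has the form $\mu\nabla h(x_0)$ with $\mu\in\partial\varphi(h(x_0))$. Any $\eta$ with $\langle\nabla h(x_0),\eta\rangle=h(x)-h(x_0)$ then satisfies (2.1). □

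Let $f$, $g$ and $k$ be vector-valued maps with locally Lipschitz components, and consider

$$\text{(VOP)}\qquad\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\leqq0,\ \ k(x)=0,\ \ h(x)=t .$$

COROLLARY 4.1. *Let $h$ be as in Theorem 4.1 and let $t\in h(\mathbb R^n)$. Suppose that, for some $\varepsilon>0$, the pair $((f,g);(k,h))$ is invex-infine at every point where $|h-t|<\varepsilon$. Then the feasible set of (VOP) is empty or equal to $L_t$, and $f$ is constant on it.*

*Proof.* Each component of $f$, $g$ or $k$ forms an invex-infine pair with $h$ at these points. Apply Theorem 4.1(b). □

Thus a smooth regular constraint, which can be taken linear on an arbitrarily large ball, may admit only trivial invex-infine problems near each of its levels.

We end with two cases in which the representation (1.1) does exist. The first is a direct application of Phillips' theorem [14], in the following form. If a $d$-manifold $M$ has no compact component, then every trivialization of $TM$ is homotopic to the differential of a local diffeomorphism $M\to\mathbb R^d$. Moreover, two local diffeomorphisms whose differentials are homotopic through trivializations are joined by a smooth path of local diffeomorphisms.

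PROPOSITION 4.1. *Let $h$ be a submersion on $\mathbb R^n$, $n\ge2$.*

*(a) For every compact $K$ there is a smooth $G:\mathbb R^n\to\mathbb R^{n-1}$ such that $(h,G)$ has invertible derivative on $K$.*

*(b) The function $(x,s)\mapsto h(x)$ is the first component of a local diffeomorphism $\mathbb R^{n+1}\to\mathbb R^{n+1}$.*

*Proof.* (a) Since $\mathbb R^n$ is contractible, the bundle $\ker dh$ has a trivialization $\omega$. Write $G'$ for the restriction of $dG$ to this bundle, and take an open ball $B\supset K$.

For each $t\in h(\overline B)$, choose a local diffeomorphism $L_t\to\mathbb R^{n-1}$ with differential homotopic to $\omega$, and extend it smoothly to $\mathbb R^n$. Invertibility and the homotopy extend to a neighbourhood of $L_t\cap\overline B$. By compactness we get a partition $s_0<\dots<s_m$ of $h(\overline B)$ and maps $G_1,\dots,G_m$, such that $G_i'$ is a trivialization homotopic to $\omega$ on $\overline B\cap h^{-1}[s_{i-1},s_i]$.

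For $0<i<m$, the restrictions of $G_i$ and $G_{i+1}$ to $M=L_{s_i}\cap B$ are joined by a smooth path $\gamma_\lambda$ of local diffeomorphisms. Cut off $\gamma_\lambda-(1-\lambda)G_i-\lambda G_{i+1}$ outside a neighbourhood of $K\cap M$, extend it to $\mathbb R^n$ by a tubular neighbourhood, and add $(1-\lambda)G_i+\lambda G_{i+1}$. This gives a smooth family $G^\lambda$ from $G_i$ to $G_{i+1}$. For small $\varepsilon$, every $(G^\lambda)'$ is invertible on $K\cap\{|h-s_i|\le\varepsilon\}$.

Join $G_i$ to $G_{i+1}$ by $x\mapsto G^{\lambda(h(x))}(x)$, where $\lambda$ passes from $0$ to $1$ inside $(s_i-\varepsilon,s_i+\varepsilon)$. Since $\lambda\circ h$ is constant on levels, the resulting map $G$ has $G'$ invertible on $K$.

(b) Let $\beta=1/(1+\|\nabla^2h\|^2)$, with the Frobenius norm, and put

$$\Theta(x,s)=\big(h(x),\ x+\beta(x)\arctan(s)\,\nabla h(x)\big).$$

If $(v,\sigma)\in\ker d\Theta$, then $v\perp\nabla h$, and $v+\beta\arctan(s)\nabla^2h\,v$ is a multiple of $\nabla h$. Taking the inner product with $v$ gives $|v|^2\le\frac\pi4|v|^2$, so $v=0$. Then $\sigma\beta\nabla h/(1+s^2)=0$, so $\sigma=0$. □

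REMARK 4.1. In (a) the map $(h,G)$ is infine at every point of $K$. Hence the set $h^{-1}(J)$ in Theorem 4.1(b) cannot be replaced by a bounded set. In particular, rigidity places no restriction of this kind on Theorems 4.1, 4.2 and 4.4 of [15], which assume invex-infineness at a single point. It concerns the stronger assumption that the property holds at every point, or throughout a band of levels.

## References

1. Bertelson, M. (2001), Foliations associated to regular Poisson structures, *Commun. Contemp. Math.* 3, 441–456; arXiv:math/0010191.
2. Bertelson, M. (2002), A h-principle for open relations invariant under foliated isotopies, *J. Symplectic Geom.* 1, 369–425; arXiv:math/0011045.
3. Braun, F. and dos Santos Filho, J. R. (2010), The real Jacobian conjecture on $\mathbb R^2$ is true when one of the components has degree 3, *Discrete Contin. Dyn. Syst.* 26, 75–87.
4. Broughton, S. A. (1988), Milnor numbers and the topology of polynomial hypersurfaces, *Invent. Math.* 92, 217–241.
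5. Clarke, F. H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
6. Costa, A. F., Gascón, F. G. and González-López, A. (1988), On codimension one submersions of Euclidean spaces, *Invent. Math.* 93, 545–555.
7. Craven, B. D. (1981), Invex functions and constrained local minima, *Bull. Austral. Math. Soc.* 24, 357–366.
8. De Leo, R. (2011), Solvability of the cohomological equation for regular vector fields on the plane, *Ann. Global Anal. Geom.* 39, 231–248; arXiv:1007.3016.
9. Gwoździewicz, J. (2015), Real Jacobian mates, arXiv:1505.04967.
10. Hanson, M. A. (1981), On sufficiency of the Kuhn–Tucker conditions, *J. Math. Anal. Appl.* 80, 545–550.
11. Hector, G. and Peralta-Salas, D. (2012), Integrable embeddings and foliations, *Amer. J. Math.* 134, 773–825; numbering as in arXiv:1012.4312.
12. Hirsch, M. W. (1976), *Differential Topology*, Springer, New York.
13. Michor, P. W. and Vizman, C. (1994), $n$-transitivity of certain diffeomorphism groups, *Acta Math. Univ. Comenianae* 63, 221–225.
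14. Phillips, A. (1967), Submersions of open manifolds, *Topology* 6, 171–206.
15. Sach, P. H., Lee, G. M. and Kim, D. S. (2003), Infine functions, nonsmooth alternative theorems and vector optimization problems, *J. Global Optim.* 27, 51–81.
16. Weiner, J. L. (1988), First integrals for a direction field on a simply connected plane domain, *Pacific J. Math.* 132, 195–208.
17. Whitney, H. (1957), Elementary structure of real algebraic varieties, *Ann. of Math.* 66, 545–556.
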